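\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathpazo}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\OBS}{\texttt{OBS-ALG}}
\newcommand{\GNB}{\texttt{$\gamma$-NB-ALG}}
\newcommand{\CRM}{\texttt{CRM-NB-ALG}}
\newcommand{\CUCB}{\texttt{C-UCB-2}}

\title{Short Proofs for Budgeted and Non-budgeted Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal bandit, pulling one arm gives information about the others. Nair, Patil and Sinha used this to obtain three guarantees: a simple regret bound and a cumulative regret bound for no-backdoor graphs with costly interventions, and a constant regret bound for general graphs with known parent distributions. We give a short, self-contained proof of each, with the algorithms unchanged. For simple regret, one count of samples replaces the analysis of the algorithm's threshold test. For cumulative regret with a budget, we argue deterministically after a single random time of bounded mean. For general graphs, we clear the denominator of the empirical mean, so that sample counts never have to be estimated. All three bounds improve as a result.
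\end{abstract}

\section{Introduction}

A causal graph describes how a system responds when some of its variables are set from outside \cite{Pearl}. In the \emph{causal bandit} problem \cite{LLR16}, a learner knows the graph but not its probabilities, and looks for the intervention under which a reward variable is largest. The graph lets one sample serve several arms. Suppose, for example, that a grower can pay to water a plot, or can cheaply record whether it rained and whether the crop succeeded. If nothing confounds water and yield, the record of a rainy season is as informative as a paid experiment. The grower must decide how much to spend on each kind of data.

Nair, Patil and Sinha \cite{NPS21} studied this trade-off, together with a version without costs on general graphs. In both problems the number of samples behind an estimate is random. Much of their analysis goes into controlling these numbers, and the parameters that the algorithms compute from them. We show that little of this control is needed.

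\subsection{Our Contributions}

The paper \cite{NPS21} has three main results, its Theorems 2, 3 and 4, and does not single out one of them. We prove all three, and its auxiliary Theorem 1 comes with the first. We keep its numbering. The only results quoted are Hoeffding's lemma, Ville's inequality and the Chernoff bound.

\medskip
\noindent\textbf{Budgeted Setting}: The original proof of Theorem \ref{thm:simple} estimates a threshold from both sides, treats separately the costs below, near and above it, and calls on Theorem \ref{thm:obs}. We observe that the algorithm always takes the branch with the larger guaranteed sample size. It is therefore unnecessary to know which branch was taken.

Theorem \ref{thm:crm} has the longest proof in \cite{NPS21}. That proof uses four lemmas and four observations, and passes through the expectations of an exploration parameter $\beta^2$ and of the number of rounds. Jamshidi, Etesami and Kiyavash \cite{JEK24} report errors in \cite{NPS21} and analyze a variant of the algorithm, again through $\E[\beta^2]$. Our proof contains one probabilistic estimate: the last time at which a confidence interval fails has bounded mean. The rest compares indices along a fixed run.

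\medskip
\noindent\textbf{Non-Budgeted Setting}: The original proof of Theorem \ref{thm:general} shows that each parent configuration is seen often, conditions on this event, and waits until its failure probability is small. We replace these steps by one application of Hoeffding's inequality to a sum with a fixed number of terms. The waiting time disappears from the bound.

\section{Model and Notations}

The learner is given a causal graph, a reward node $Y\in\{0,1\}$, and a finite set $\A$ of at least two arms. Each arm is an intervention on nodes other than $Y$. In round $t$ the learner pulls an arm $a_t$ and sees a fresh sample of the graph under that intervention, including the reward $Y_t$. The mean reward of arm $a$ is $\mu_a$. Logarithms are natural, $z_+=\max(z,0)$, and an empty average is $0$.

\subsection{Budgeted Causal Bandits}

There are $M$ binary intervenable nodes $X_1,\dots,X_M$. The arms are the \emph{observation} $a_0=do()$ and the $2M$ \emph{interventions} $a_{i,x}=do(X_i=x)$. In subscripts and superscripts we shorten these to $0$ and $i,x$. Arm $a$ costs $\gamma_a$, where $\gamma_0=1$ and $\gamma_{i,x}=\gamma\ge1$, and the total cost may not exceed $B$. Put $p_{i,x}=\P\{X_i=x\}$ and assume $p=\min_{i,x}p_{i,x}>0$. The graph has no backdoor path from any $X_i$ to $Y$. We use this only through the identity
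\begin{equation}\label{eq:nb}
\E[Y\mid X_i=x]=\mu_{i,x}.
\end{equation}
The \emph{simple regret} $r(B)$ is $\max_a\mu_a$ minus the mean of the arm that is output. The expected \emph{cumulative regret} $R(B)$ is the largest expected total reward attainable with budget $B$, minus that of the algorithm.

\subsection{Non-budgeted Causal Bandits}

Here the graph is arbitrary and there are no costs. With $\Delta_a=\max_b\mu_b-\mu_a$, the expected cumulative regret after $T$ rounds is $\E\sum_{t\le T}\Delta_{a_t}$. The learner does not know $T$.

\section{Simple Regret in No-backdoor Graphs}

Let $m=m(\mathbf p)$ be the least $z\ge2$ such that at most $z$ indices $i$ have $\min_xp_{i,x}<1/z$. This parameter is due to \cite{LLR16}. The algorithm \OBS{} spends its whole budget on $a_0$. It estimates $\mu_0$ by the average of all rewards, and $\mu_{i,x}$ by the average over the rounds with $X_i=x$. We call these the \emph{observational estimates}. It outputs an arm with the largest estimate.

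\begin{theorem}\label{thm:obs}
For every $B>0$, \OBS{} satisfies $\E[r(B)]\le12\sqrt{\ln(33M)/(pB)}$.
\end{theorem}

Algorithm \ref{alg:simple} decides halfway through whether to start intervening.

\begin{algorithm}[ht]
\caption{\GNB{} of \cite{NPS21}}\label{alg:simple}
\begin{algorithmic}[1]
\State Observe for $T_0=\lfloor B/2\rfloor$ rounds, and let $\widehat p_{i,x}$ be the frequency of $X_i=x$.
\State Put $\widehat p=\min_{i,x}\widehat p_{i,x}$ and $\widehat m=m(\widehat{\mathbf p})$.
\If{$\widehat p\,\widehat m\ge1/\gamma$}
\State Observe with the remaining budget, and use the observational estimates.
\Else
\State Pull each arm of $A=\{a_{i,x}:\widehat p_{i,x}<1/\widehat m\}$ exactly $\lfloor B/(2\gamma|A|)\rfloor$ times.
\State Estimate these arms from their own pulls, and the others from the observations.
\EndIf
\State Output an arm with the largest estimate $\widehat\mu_a$.
\end{algorithmic}
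\end{algorithm}

\begin{theorem}\label{thm:simple}
Let $H=\min(1/p,\gamma m)$. For every $B>0$, \GNB{} satisfies
\[
\E[r(B)]\le12\sqrt{\frac{H\ln(33M)}{B}}.
\]
\end{theorem}

Both theorems are proved in Section \ref{sec:pf-simple}. The two cases $\gamma\ge1/(pm)$ and $\gamma\le1/(pm)$ of \cite[Theorem 2]{NPS21} together state the bound $O\big(\sqrt{(H/B)\ln(MB/H)}\big)$, and the proof there assumes that $B$ exceeds $16/p^2$ times a logarithm. Theorem \ref{thm:simple} implies this bound for all $B\ge2H$, and it removes $B$ from the logarithm.

\section{Cumulative Regret in No-backdoor Graphs with Budget}

Let $N^a_t$ be the number of pulls of $a$ in the first $t$ rounds. An observation with $X_i=x$ is \emph{credited} to $a_{i,x}$, and $O^{i,x}_t$ counts such observations. Every round is also credited to the arm pulled. The numbers of credited rounds are thus $E^{i,x}_t=N^{i,x}_t+O^{i,x}_t$ and $E^0_t=N^0_t$. Let $\widehat\mu_a(t)$ be the average reward in the rounds credited to $a$. The \emph{index} of $a$ after $t$ rounds is
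\[
\frac{\widehat\mu_a(t)}{\gamma_a}+b_a(t),\qquad\text{where}\quad b_a(t)=\frac1{\gamma_a}\sqrt{\frac{8\ln t}{E^a_t}}.
\]
Algorithm \ref{alg:crm} requires $B\ge2\gamma M+1$. It always has $\beta_t\ge1$, because $g_t\le1$ and $t\ge4$ at every update.

\begin{algorithm}[ht]
\caption{\CRM{} of \cite{NPS21}}\label{alg:crm}
\begin{algorithmic}[1]
\State Pull every arm once. Put $t=2M+1$ and $\beta_t=1$.
\While{the remaining budget is at least $1$}
\If{$N^0_t<\beta_t^2\ln(t+1)$ or the remaining budget is less than $\gamma$}
\State Pull $a_0$.
\Else
\State Pull an arm with the largest index.
\EndIf
\State Increase $t$ by one, and put $g_t=\max_{i,x}\widehat\mu_{i,x}(t)/\gamma-\widehat\mu_0(t)$.
\State Put $\beta_t^2=\min(8/g_t^2,\ln t)$ if $g_t>0$, and $\beta_t=\beta_{t-1}$ otherwise.
\EndWhile
\end{algorithmic}
\end{algorithm}

Let $v_a=\mu_a/\gamma_a$, let $a^*$ maximize $v_a$, and put $d_a=v_{a^*}-v_a$. For this problem $\Delta_a$ denotes $\mu_{a^*}-\mu_a$.

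\begin{theorem}\label{thm:crm}
Fix an instance and run \CRM. If $d_0=0$, then $R(B)=O(1)$. If $d_0>0$, then
\begin{equation}\label{eq:limit}
\limsup_{B\to\infty}\frac{R(B)}{\ln B}\le\frac8{d_0}+8\sum_{\Delta_{i,x}>0}\Delta_{i,x}\Big(\frac1{\Delta_{i,x}^2}-\frac{p_{i,x}}{d_0^2}\Big)_+,
\end{equation}
and consequently, for all sufficiently large $B$,
\begin{equation}\label{eq:original}
R(B)\le\sum_{\Delta_{i,x}>0}\Delta_{i,x}\bigg[\Big(1+8\ln B\Big(\frac1{d_{i,x}^2}-\frac{p_{i,x}}{3d_0^2}\Big)\Big)_++\frac{\pi^2}3\bigg]+\Delta_0\Big(\frac{50\ln B}{d_0^2}+1+\frac{\pi^2}3\Big).
\end{equation}
\end{theorem}

The proof is in Section \ref{sec:pf-crm}. Theorem 3 of \cite{NPS21} states that the regret is $O(1)$ in the first case, and of the order of the right side of \eqref{eq:original} in the second. As there, the instance is fixed and $B$ is large. We do not reproduce the numerical constant for the first case, or the thresholds on $B$, that appear inside the original proof. They are not part of the statement.

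\section{Cumulative Regret in General Graphs}

Suppose that $Y$ has $n$ parents with $k$ values each, and put $K=k^n$. We take $K\ge2$, since otherwise all arms have the same mean. The learner knows the distributions $q_a(\y)=\P\{Pa(Y)=\y\mid do(a)\}$. These are assumed to have a common support, over which $\y$ ranges from now on. Put
\[
c_\y=\min_aq_a(\y),\qquad\zeta_a=\sum_\y\frac{q_a(\y)}{c_\y},\qquad\rho_t=\sqrt{\frac{\ln(Kt^2/2)}t}.
\]
The mean $\mu_\y=\E[Y\mid Pa(Y)=\y]$ is the same under every arm, so $\mu_a=\sum_\y q_a(\y)\mu_\y$. Let $\widehat\mu_\y(t)$ be the average reward over those of the first $t$ rounds in which $Pa(Y)=\y$. The algorithm \CUCB{} of \cite{NPS21} first pulls every arm once. In each later round $t+1$ it pulls an arm that maximizes the index
\[
\sum_\y q_a(\y)\widehat\mu_\y(t)+\zeta_a\rho_t.
\]

\begin{theorem}\label{thm:general}
For $\Delta_a>0$, let $L_{2,a}$ be the least integer $t\ge2$ with $t\ge4\zeta_a^2\ln(Kt^2/2)/\Delta_a^2$. For every $T$, the expected cumulative regret of \CUCB{} is at most
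\[
\sum_{\Delta_a>0}\Delta_aL_{2,a}+\frac13\max_a\Delta_a.
\]
\end{theorem}

The proof is in Section \ref{sec:pf-general}. The bound in \cite{NPS21} is the larger quantity $\sum_a\Delta_a(\max(L_1,L_{2,a})+2\pi^2/3)$, where $L_1$ is a waiting time determined by $K$ and $\min_\y c_\y$. The condition $t\ge2$ is not written there. It changes nothing for $K\ge3$. For $K=2$ it is necessary, because the logarithm vanishes at $t=1$; see Section \ref{sec:discussion}.

\section{Discussion and Future Work}\label{sec:discussion}

The algorithms and the form of the bounds are those of \cite{NPS21}, which builds on \cite{LLR16,TCRJ12,LMTY20}. The devices in our proofs are also known; our contribution is to arrange them so that the intermediate estimates can be dropped. Estimating $m$ by a multiplicative Chernoff bound goes back to \cite{LLR16}. The comparison of indices is the UCB argument of \cite{ACF02}. Reading rewards from a fixed sequence is the reward-stack model of \cite{LS20}. Random times after which all estimates stay accurate are used, for example, in \cite{Lat16}. Clearing a random denominator is an old treatment of ratios \cite{Fie54}, and exponential supermartingales are applied to adaptively sampled means in \cite{SRR19}, among others.

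The closest later work on the budgeted problem is \cite{JEK24}, which allows confounders and unequal costs. Our proof of Theorem \ref{thm:crm} avoids a step of the original that replaces $\E[Z_+]$ by the smaller quantity $(\E Z)_+$. It also reaches the stated term $p_{i,x}/(3d_0^2)$, where the original calculation ends with $p_{i,x}/(9d_0^2)$. In the non-budgeted problem, constant regret is known for other algorithms under the name of mediator feedback \cite{MPDR21}. Drazkowski, Lee, Orabona and Seldin \cite{DLOS26} obtain it by follow-the-regularized-leader, assuming only that the unique best arm has full support. These results do not bound the regret of \CUCB.

The authors of \cite{NPS21} conjectured that \CUCB{} also has the worst-case regret $\widetilde O(\sqrt{KT})$ of \cite{LMTY20}. It does not. Let $Y$ have one binary parent $Z$, and take two arms with $q_a(1)=1/2$ and $q_b(1)=\eta\le1/4$. Let $Y$ have mean $h$ when $Z=0$ and mean $0$ when $Z=1$. Then
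\[
\Delta_a=h(1/2-\eta),\qquad\zeta_a-\zeta_b=(1-2\eta)^2/(2\eta)>0.
\]
Given $T$, take $h=1$ and $\eta$ so small that $(\zeta_a-\zeta_b)\rho_t>1$ for $2\le t\le T$. Arm $b$ is pulled only once, and the regret is at least $(T-1)/4$.

The same example explains the condition $t\ge2$ in Theorem \ref{thm:general}. Fix $\eta$ and let $h\to0$. The algorithm prefers $a$ until it sees a nonzero reward, so the expected number of pulls of $a$ is unbounded over $h$ and $T$. Allowing $L_{2,a}=1$ would bound it by $L_1+2\pi^2/3$, which depends on neither.

It would be useful to know the smallest budget from which \eqref{eq:original} holds. We have not tried to optimize it.

\section{Proofs of Theorems}

\subsection{Theoretical Preliminaries}

Hoeffding's lemma says that $\E e^{\lambda D}\le e^{\lambda\E D+\lambda^2/8}$ if $D$ lies in an interval of length $1$. Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$. The Chernoff bound says that a binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. See \cite{Hoe63,LS20}. The first two give the following standard form of Hoeffding's inequality.

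\begin{lemma}\label{lem:hoeffding}
Let $D_1,D_2,\dots$ take values in a fixed interval of length $1$, and suppose that each has conditional mean at most $-\eta<0$ given the past. Then
\[
\P\{D_1+\dots+D_t\ge0\text{ for some }t\ge\ell\}\le e^{-2\ell\eta^2}.
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp(4\eta(D_1+\dots+D_t)+2\eta^2t)$ is a supermartingale. On the stated event it reaches $e^{2\ell\eta^2}$. Apply Ville's inequality.
\end{proof}

A \emph{stream} is an i.i.d.\ Bernoulli sequence. If it has mean $q$ and running averages $\bar\xi_s$, then Lemma \ref{lem:hoeffding} with $D_s=\pm(\xi_s-q)-\varepsilon$ gives
\begin{equation}\label{eq:stream}
\P\{|\bar\xi_s-q|\ge\varepsilon\text{ for some }s\ge\ell\}\le2e^{-2\ell\varepsilon^2}.
\end{equation}
In the budgeted setting, condition on the past, on the arm pulled, and on the current round being credited to $a$. By \eqref{eq:nb}, the reward is then Bernoulli with mean $\mu_a$. So the rewards credited to $a$, listed in order and continued by independent draws after the run ends, form a stream. The same holds if we list only the observations among these rounds, or only the pulls of $a$. The indicators of $X_i=x$ in successive observations also form a stream. Different streams may be dependent; we combine them only by union bounds.

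\subsection{Proof of Theorems \ref{thm:obs} and \ref{thm:simple}}\label{sec:pf-simple}

Consider \GNB, and put $\widehat H=\min(1/\widehat p,\gamma\widehat m)$. \emph{Every final estimate averages at least $\lfloor T_0/\widehat H\rfloor$ rewards.} Indeed, in the first branch $\widehat H=1/\widehat p$, and every arm has at least $T_0\widehat p$ observations. In the second branch $\widehat H=\gamma\widehat m$. The arms outside $A$ have at least $T_0/\widehat m$ observations. Since $\widehat m\ge2$, the set $A$ has at most one arm for each $i$, so $|A|\le\widehat m$. Each arm of $A$ is therefore pulled at least $\lfloor T_0/(\gamma\widehat m)\rfloor$ times.

Let $G$ be the event that $\widehat p_{i,x}\ge p_{i,x}/2$ whenever $p_{i,x}\ge1/H$. By the Chernoff bound, $G$ fails with probability at most $2Me^{-T_0/(8H)}$. \emph{On $G$ we have $\widehat H\le2H$.} If $H=1/p$, this holds because $\widehat p\ge p/2$. If $H=\gamma m$, then all but at most $m$ indices have $\min_xp_{i,x}\ge1/m\ge1/H$, and hence $\min_x\widehat p_{i,x}\ge1/(2m)$. This gives $\widehat m\le2m$.

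We may assume $B\ge10H$, since otherwise the claimed bound exceeds $1$. As $H\ge2$, the integer $\ell=\lfloor T_0/(2H)\rfloor$ satisfies $\ell\ge B/(4H)-5/4\ge B/(8H)$. On $G$, every estimate is a running average of at least $\ell$ terms of one of $4M+1$ streams: one for $a_0$ and two for each intervention. Let $W=\max_a|\widehat\mu_a-\mu_a|\le1$. For $0<u\le1$, inequality \eqref{eq:stream} gives
\[
\P\{W^2\ge u\}\le2Me^{-\ell/4}+2(4M+1)e^{-2\ell u}\le12Me^{-\ell u/4}.
\]
Hence
\[
\E[W^2]\le\int_0^\infty\min(1,12Me^{-\ell u/4})\,du=\frac{4\ln(12eM)}\ell\le\frac{32H\ln(33M)}B.
\]
Since $r(B)\le2W$ and $2\sqrt{32}<12$, Theorem \ref{thm:simple} follows. The algorithm \OBS{} always takes the first branch, so the same argument with $H=1/p$ and $\widehat H=1/\widehat p$ proves Theorem \ref{thm:obs}. \qed

\subsection{Proof of Theorem \ref{thm:crm}}\label{sec:pf-crm}

Let $N^a$ be the total number of pulls of $a$. The expected reward of any algorithm is $\sum_a\gamma_a(v_{a^*}-d_a)\E[N^a]$, which is at most $Bv_{a^*}$. Since \CRM{} spends more than $B-1$ and $v_{a^*}\le1$,
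\begin{equation}\label{eq:decomp}
R(B)\le1+\sum_a\gamma_ad_a\E[N^a].
\end{equation}

Fix $0<\varepsilon\le p/2$ such that $2\varepsilon$ is less than every positive $d_a$. The letter $C$ denotes constants that depend only on the instance and on $\varepsilon$. Choose an integer $s_0\ge2M+2$ such that $\sqrt{2\ln s/s}\le\varepsilon$ for all $s\ge s_0$. Consider the $2M+1$ streams of credited rewards and the $2M$ streams of indicators. Let $\sigma\ge s_0$ be the least integer such that each of these streams satisfies
\begin{equation}\label{eq:sigma}
|\bar\xi_s-q|\le\sqrt{2\ln t/s}\qquad\text{for all }t\ge\sigma\text{ and }1\le s\le t.
\end{equation}
By \eqref{eq:stream}, the inequalities for a given $t$ fail with probability at most $(4M+1)\cdot t\cdot2t^{-4}$. Therefore
\[
\E[\sigma]\le s_0+\sum_{t\ge1}(t+1)(8M+2)t^{-3}\le C.
\]

We now bound each $N^a$ deterministically in terms of $\sigma$. Put $\tau=2\sigma/p$. We use two consequences of \eqref{eq:sigma}.
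\begin{enumerate}
\item[(i)] \emph{If $t\ge\sigma$ and $a$ is chosen by its index in round $t+1$, then $3b_a(t)\ge2d_a+b_{a^*}(t)$. In particular, $E^a_t\le C\ln t$ if $d_a>0$.}

This holds because the index of every arm $a$ lies between $v_a+b_a(t)/2$ and $v_a+3b_a(t)/2$.

\item[(ii)] \emph{If $N^0_t\ge\tau$, then $O^{i,x}_t\ge(p_{i,x}-\varepsilon)N^0_t$ for all $i,x$, and $|\widehat\mu_a(t)-\mu_a|\le\varepsilon$ for all $a$.}

Taking $t=s$ in \eqref{eq:sigma} shows that a running average of at least $\sigma$ terms has error at most $\varepsilon$. This gives the first claim. It follows that $E^a_t\ge p\tau/2=\sigma$ for all $a$, which gives the second.
\end{enumerate}

\noindent\textbf{Case a} ($d_0=0$): Take $a^*=a_0$. If an intervention $a$ is pulled in round $t+1$ with $t\ge\sigma$, then (i) gives $3b_a(t)\ge b_0(t)$, so $N^a_t\le E^a_t\le9N^0_t$. Applying this to the latest pull of $a$, we get $N^a_t\le9N^0_t+\sigma$ at all times. Summing over the arms gives $t\le C(N^0_t+\sigma)$.

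Now suppose that an arm $a$ with $d_a>0$ is pulled in round $t+1$ with $t\ge\sigma$. By (ii) and (i), either $N^0_t<\tau$ or $(p/2)N^0_t\le E^a_t\le C\ln t$. In both cases $t\le C(\sigma+\ln t)$, which forces $t\le C\sigma$ with a larger constant. Thus no such arm is pulled after round $C\sigma+1$, and \eqref{eq:decomp} gives $R(B)\le1+C\,\E[\sigma]=O(1)$.

\medskip
\noindent\textbf{Case b} ($d_0>0$): Whenever $N^0_t\ge\tau$, fact (ii) gives $|g_t-d_0|\le2\varepsilon<d_0$, and so
\begin{equation}\label{eq:beta}
\min\Big(\frac8{(d_0+2\varepsilon)^2},\ \ln t\Big)\le\beta_t^2\le\frac8{(d_0-2\varepsilon)^2}.
\end{equation}
If moreover an arm $a$ with $d_a>0$ is chosen by its index in round $t+1$, then comparing it with $a^*$ gives $b_a(t)\ge d_a-2\varepsilon$, that is,
\begin{equation}\label{eq:index}
E^a_t\le\frac{8\ln t}{\gamma_a^2(d_a-2\varepsilon)^2}.
\end{equation}

\emph{Observations.} Fewer than $\gamma$ rounds start with a remaining budget below $\gamma$. Suppose that $a_0$ is pulled in any other round $t+1\le B$, and that $N^0_t\ge\tau$. Then $N^0_t\le8\ln B/(d_0-2\varepsilon)^2$: this follows from \eqref{eq:beta} if the pull is made in step 4, and from \eqref{eq:index} if it is made in step 6. Hence
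\begin{equation}\label{eq:obs}
N^0\le\frac{8\ln B}{(d_0-2\varepsilon)^2}+C\sigma.
\end{equation}

\emph{Interventions.} Suppose that $a=a_{i,x}$ has $d_a>0$ and is pulled in round $t+1$ with $t\ge\sigma$. If $\ln t<\tau$, then $N^a_t\le C\tau$ by (i). Otherwise, since the test in step 3 failed,
\[
N^0_t\ge\beta_t^2\ln t\ge\ln t\ge\tau\ge s_0\ge2/\varepsilon^2\ge8/d_0^2.
\]
So \eqref{eq:beta} applies, its minimum is the first term, and $N^0_t\ge8\ln t/(d_0+2\varepsilon)^2$. Now write $N^a_t=E^a_t-O^a_t$, and bound the two terms by \eqref{eq:index} and (ii). Applying this to the last pull of $a$, we find in all cases that
\begin{equation}\label{eq:int}
N^{i,x}\le8\ln B\,\Big(\frac1{\gamma^2(d_{i,x}-2\varepsilon)^2}-\frac{p_{i,x}-\varepsilon}{(d_0+2\varepsilon)^2}\Big)_++C\sigma.
\end{equation}

Substitute \eqref{eq:obs} and \eqref{eq:int} into \eqref{eq:decomp} and divide by $\ln B$. Let $B\to\infty$ and then $\varepsilon\to0$. Since $\gamma d_{i,x}=\Delta_{i,x}$, we obtain \eqref{eq:limit}.

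Finally, let $\kappa$ be the right side of \eqref{eq:limit}. Since $\Delta_{i,x}\ge d_{i,x}$ and $\Delta_0\ge d_0$, the right side of \eqref{eq:original} is at least $(\kappa+42/d_0)\ln B$. So \eqref{eq:original} holds for all large $B$. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pf-general}

Fix $t\ge2$ and $\y$, and let $Z_s$ indicate that $Pa(Y)=\y$ in round $s$. Put $\theta=\mu_\y+\rho_t/c_\y$. The event $\widehat\mu_\y(t)\ge\theta$ is empty unless $\theta\le1$. Clearing the denominator shows that it implies
\[
\sum_{s=1}^tZ_s(Y_s-\theta)\ge0.
\]
The summands lie in $[-\theta,1-\theta]$. Whichever arm is pulled, their conditional mean is $-q_{a_s}(\y)\rho_t/c_\y\le-\rho_t$. By Lemma \ref{lem:hoeffding}, the event has probability at most $e^{-2t\rho_t^2}=4/(K^2t^4)$. The same bound holds for $\widehat\mu_\y(t)\le\theta'=\mu_\y-\rho_t/c_\y$, using the summands $Z_s(\theta'-Y_s)$. This includes the case where $\y$ has not yet appeared, since the sum is then $0$.

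Call $t$ \emph{good} if $|\widehat\mu_\y(t)-\mu_\y|<\rho_t/c_\y$ for all $\y$. By a union bound, $t$ is bad with probability at most $8/(Kt^4)\le4/t^4$. As $\sum_{t\ge2}4/t^4<1/3$, the rounds that immediately follow a bad $t$ contribute at most $\frac13\max_a\Delta_a$ to the expected regret.

If $t$ is good, the index of each arm $a$ lies strictly between $\mu_a$ and $\mu_a+2\zeta_a\rho_t$. A suboptimal arm $a$ can then be chosen by its index only if $\Delta_a<2\zeta_a\rho_t$. By definition, $L_{2,a}$ is the first $t\ge2$ at which this inequality fails. We have $L_{2,a}\ge3$ because $2\zeta_a\rho_2>1$, and $\rho_t$ decreases for $t\ge3$. So the inequality requires $t<L_{2,a}$. Counting its initial pull, arm $a$ is therefore pulled at most $L_{2,a}$ times outside the rounds already accounted for. \qed

\end{document}
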